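\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{example}[proposition]{Example}
\newtheorem*{assumptionA}{Assumption \textsf{A}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\ff}{\bm{f}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bp}{\bm{p}}
\newcommand{\VR}{\mathcal{V}_{\RR}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\dL}{\delta_{\mathsf L}}
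\newcommand{\dP}{\delta_{\mathsf P}}
\newcommand{\caseL}{\textup{\textsf{(L)}}}
\newcommand{\caseP}{\textup{\textsf{(P)}}}
\newcommand{\softO}{\widetilde{O}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\jac}{jac}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{Exact One Block Quantifier Elimination for Arbitrary Polynomial
Systems of Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $s$ polynomial equations over $\QQ$, of degree at most $D\ge 2$,
in $n$ existentially quantified real variables and $t$ parameters. For
generic equations with $s\le n$, a probabilistic algorithm of Le and
Safey El Din describes a dense subset of the interior of the set of
feasible parameters. It uses
$\softO\big((n-s+1)\,8^t\,\cD^{3t+2}\binom{t+\cD}{t}\big)$ arithmetic
operations, where $\cD=2(n+s)D^s(D-1)^{n-s+1}\binom ns$.

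We give deterministic algorithms which describe the feasible set exactly,
by a quantifier-free formula that need not be in disjunctive normal form.
For generic equations with $s\le n$, the cost is
$\softO\big(t\,\cD^{4}\binom{t+\cD}{t}\big)$, so the exponent of $\cD$
drops from $4t+2$ to $t+4$. For arbitrary equations, the output has degree
at most an explicit bound $\cE$ and the cost is
$\softO\big(st\,n^3\cE^{5}\binom{t+\cE}{t}\big)$. For even $D$, we prove
that our two degree bounds are optimal up to factors $2n$ and $O(n^2)$. If
a disjunctive normal form is required, we reach the exponent $3t+O(1)$ by
a probabilistic algorithm. Its output is exact for generic equations, and
dense in the interior of the feasible set for arbitrary ones.
\end{abstract}

\section{Introduction}

\paragraph*{Problem statement.}
Let $\bx=(x_1,\ldots,x_n)$ and $\by=(y_1,\ldots,y_t)$, and let
$\ff=(f_1,\ldots,f_s)$ be polynomials in $\QQ[\bx,\by]$ of total degree at
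most $D$. Throughout, $n,s,t\ge1$ and $D\ge2$. Write $\VR\subset\RR^{n+t}$
for the real zero set of $\ff$ and $\pi$ for the map $(\bx,\by)\mapsto\by$.
We want a quantifier-free formula $\Phi(\by)$ which defines
\[
\pi(\VR)=\{\eta\in\RR^t \mid \exists\,\bx\in\RR^n\ \
f_1(\bx,\eta)=\cdots=f_s(\bx,\eta)=0\}.
\]
We call this the \emph{exact} problem. The \emph{relaxed} problem, studied
in \cite{LS21}, asks only for a dense subset of the interior of $\pi(\VR)$.
A solution of the exact problem gives one of the relaxed problem: add the
condition $P\neq0$ for each non-zero polynomial $P$ of the formula.

\begin{example}
For $f=(x^2+y^2)(x^2+(y-3)^2-1)$, the projection is $\{0\}\cup[2,4]$. The
formula $2<y<4$ solves the relaxed problem. It loses the endpoints and the
isolated value $0$.
\end{example}

A \emph{formula} consists of a list of polynomials of $\QQ[\by]$ in dense
representation and of a \emph{Boolean part}. The latter is an expression in
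$\wedge,\vee,\neg$, without shared subexpressions, whose atoms are sign
conditions on members of the list. The degree of a formula is the largest
degree in its list. We treat disjunctive normal forms separately. As in
\cite{LS21}, we count operations in $\QQ$, and $\softO$ hides
polylogarithmic factors. We fix a feasible exponent $2<\omega\le3$ for
matrix multiplication.

\paragraph*{Prior works.}
Quantifier elimination over the reals goes back to Tarski \cite{Tarski}.
Cylindrical algebraic decomposition \cite{Collins} performs it in doubly
exponential time. For one block of quantifiers, the algorithms of
\cite{Renegar,BPR96,Basu99} accept every input and solve the exact problem.
Their degree and cost depend on $D$ as $D^{O(n)}$ and $D^{O(nt)}$, with
unspecified constants in the exponents; see \cite[Chap.~14]{BPR}.

Following work of Hong and Safey El Din \cite{HoSa} on relaxed outputs, Le
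and Safey El Din made these constants explicit for generic input. Set
\[
\cD=2(n+s)\,D^s(D-1)^{n-s+1}\binom ns .
\]
Their main result \cite[Theorem~1]{LS21} is a probabilistic algorithm for
the relaxed problem. For generic $\ff$, it returns a disjunctive normal form
of degree at most $\cD$ after
\begin{equation}\label{eq:old}
\softO\left((n-s+1)\,8^t\,\cD^{3t+2}\binom{t+\cD}{t}\right)
\end{equation}
operations. It combines the polar varieties of \cite{SaSc03} with the
parametric Hermite matrices of \cite{LS22}, and its cost is dominated by
the computation of sample points in the parameter space. Later work on
systems with finitely many solutions for generic parameters adds
inequalities \cite{GS24} or uses rational univariate representations
\cite{Corniquel}. It also relies on sample points. We know of no published
bound for the present problem with an explicit exponent below the
$4t+O(1)$ of \eqref{eq:old}.

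\paragraph*{Main results.}
We begin with the setting of \cite{LS21}. For $s\le n$, put
$\dL=\binom{n-1}{s-1}D^s(D-1)^{n-s}$ and
\[
\cB=D^s(D-1)^{n-s}\left[\big(n(D-2)+s\big)\binom{n-1}{s-1}
+2(D-1)(n-s)\binom{n-1}{s-2}\right],
\]
with $\binom{n-1}{-1}=0$. We shall see that $\cB\le\frac{3s}{4n}\cD$.

\begin{theorem}\label{thm:generic}
Let $s\le n$. There are a non-empty Zariski open set
$\mathscr F\subset\CC[\bx,\by]^s_{\le D}$ and a deterministic algorithm
which, given $\ff\in\mathscr F$ with rational coefficients, computes a
formula defining exactly $\pi(\VR)$ in
\[
\softO\left(t\,\cD^{\omega+1}\binom{t+\cB}{t}\right)
\]
operations in $\QQ$. The formula has degree at most $\cB$, and its Boolean
part has length $\cD^{O(1)}$.
\end{theorem}

This cost is smaller than \eqref{eq:old} for every $t\ge1$. Our second
result removes all assumptions on $\ff$. The ideal may be non-radical, the
fibers may be singular or of any dimension, and $s$ may exceed $n$. Put
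$\kappa=\min(s,n)$ and
\[
\dP=\sum_{k=0}^{\kappa}\binom nk D^k(D-1)^{n-k},\qquad
\cE=\big(n(D-2)+\kappa(2D-1)+2D\big)\,\dP .
\]
For $s\le n/3$ one has $\cE\le3\cD$.

\begin{theorem}\label{thm:all}
There is a deterministic algorithm which, given any
$\ff\in\QQ[\bx,\by]^s_{\le D}$, computes a formula defining exactly
$\pi(\VR)$ in
\[
\softO\left(s\,t\,n^3\,\dP^{\,\omega+2}\binom{t+\cE}{t}\right)
\]
operations in $\QQ$. The formula has degree at most $\cE$, and its Boolean
part has length $\cE^{O(1)}$.
\end{theorem}

Part of the gain over \eqref{eq:old} comes from not expanding the output
into disjunctive normal form. If that form is required, the coefficient of
$t$ in the exponent still drops from $4$ to $3$. The other constants below
are absolute but unspecified, so this is a gain for large $t$ and $\cD$.

\begin{theorem}\label{thm:dnf}
A probabilistic algorithm computes a formula in disjunctive normal form
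which solves
\begin{enumerate}[(a)]
\item the exact problem, for $s\le n$ and rational $\ff\in\mathscr F$, with
degree at most $\cB$, in $2^{O(t)}\cB^{3t}\cD^{O(1)}$ operations;
\item the relaxed problem, for every $\ff\in\QQ[\bx,\by]^s_{\le D}$, with
degree at most $\cE$, in $s\,2^{O(t)}\cE^{3t+O(1)}$ operations.
\end{enumerate}
\end{theorem}

Finally, we bound the degree from below when $D$ is even. For
$1\le k\le n$, put
\[
\Delta_k=\binom n{k-1}D^k(D-1)^{n-k+1}.
\]

\begin{theorem}\label{thm:lower}
Let $D$ be even and $1\le k\le n$. For a Zariski dense set of systems
$\ff\in\QQ[\bx,\by]^k_{\le D}$, every formula over $\QQ$ which defines
$\pi(\VR)$ up to a set of measure zero has degree at least $\Delta_k$.
Moreover,
\[
\cB\le(n+s-1)\,\Delta_s\quad\text{if }s\le n,\qquad
\cE\le(n+1)(3n+4)\max_{1\le k\le\kappa}\Delta_k .
\]
\end{theorem}

A system can be padded with zero polynomials. So, for even $D$, the degrees
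in Theorems~\ref{thm:generic} and~\ref{thm:all} are optimal up to factors
$2n$ and $O(n^2)$. A dense polynomial of degree $\Delta_k$ has
$\binom{t+\Delta_k}{t}$ coefficients. Hence the coefficient $1$ of $t$ in
the exponent of their costs cannot be lowered for dense output.
Theorem~\ref{thm:lower} also shows that the degree bound $\cD$ fails for
arbitrary input. Indeed, for $D=2$ and $s=n$ we have $\cD=4n2^n$, whereas
$\max_k\Delta_k\ge2(3^n-2^n)/n$.

We make no claim about bit complexity or practical running time.

\paragraph*{Methods and their origin.}
The main ingredient of Theorem~\ref{thm:all} is a single deformed quadratic
penalty function. We show that its critical points form a free algebra over
the whole parameter space, with an explicit basis of low degree. The rank
is $\dP$, which for small $s$ is far below the B\'ezout number $(2D-1)^n$.
In Theorems~\ref{thm:generic} and~\ref{thm:all}, we avoid sample points by
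writing the positivity of a signature as a majority of sign conditions.

Several tools are borrowed. The slices of Section~\ref{ssec:polar} are those
of \cite{SaSc03}, used with parameters in \cite{LS21}. Weispfenning
\cite{Weis} applied Descartes' rule to parametric Hermite matrices. The
control of their degrees through normal forms follows \cite{LS22}. Our start
system, its Newton lifting and the bound on the degree of the homotopy curve
are adapted from Jeronimo, Perrucci and Sabia \cite{JPS,JP}. The monomial
basis is modeled on the bases attached to shellings \cite{Garsia}. The
number $\Delta_k$ is an algebraic degree in the sense of Nie and Ranestad
\cite{NR}. We claim no novelty for the value $\cB$. It equals the degrees
observed for generic systems in \cite[Table~1]{LS21}, and to our knowledge
it appears, for the relaxed problem, in Le's thesis \cite{LeThesis}.

\paragraph*{Structure of the paper.}
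Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:real} reduces
the existence of real solutions to questions on critical points, and
Section~\ref{sec:hermite} constructs the corresponding Hermite matrices.
The algorithms and their correctness are in Section~\ref{sec:algo}.
Section~\ref{sec:cost} proves Theorems~\ref{thm:generic}--\ref{thm:dnf}, and
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Hermite matrices.}
Let $I\subset\RR[\bx]$ be a zero-dimensional ideal, not necessarily radical.
Let $\cM$ be a basis of $\RR[\bx]/I$, and let $\Tr(P)$ be the trace of the
multiplication by $P$ in this algebra. For $h\in\RR[\bx]$, put
$H_h=(\Tr(hbb'))_{b,b'\in\cM}$. Hermite's theorem
\cite[Theorem~4.100]{BPR} gives its signature:
\begin{equation}\label{eq:hermite}
\sig H_h=\sum_{\xi\in V(I)\cap\RR^n}\sign h(\xi).
\end{equation}

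\paragraph{Signatures and majority.}
For a square matrix $H$, let $e_k(H)$ be the sum of its principal minors of
order $k$, with $e_0(H)=1$. We use the following form of Descartes' rule.

\begin{lemma}\label{lem:sig}
Every real symmetric matrix $H$ of size $\delta$ satisfies
\[
\sig H=\sum_{k=1}^{\delta}\sign e_{k-1}(H)\cdot\sign e_k(H).
\]
\end{lemma}

\begin{proof}
Let $H$ have $n_+$ positive and $n_-$ negative eigenvalues. The last
non-zero $e_k$ has index $n_++n_-$. By Descartes' rule, the sequences
$(e_k)$ and $((-1)^ke_k)$ have at least $n_-$ and $n_+$ sign changes,
respectively. Take two successive non-zero terms $e_a,e_b$. In the two
sequences together, they produce one change if $b-a$ is odd, and zero or two
changes if $b-a$ is even. This is at most $b-a$, and the gaps $b-a$ add up
to $n_++n_-$. So all these inequalities are equalities, and each gap is $1$
or $2$. A gap $1$ contributes $\sign(e_ae_b)$ to $n_+-n_-$. A gap $2$ gives
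one change in each sequence and contributes $0$.
\end{proof}

Let $\tau_1,\ldots,\tau_m\in\{-1,0,1\}$. Then $\sum_k\tau_k>0$ if and only
if more than half of the $2m$ statements ``$\tau_k\ge0$'' and
``$\tau_k>0$'' hold. The majority function has explicit Boolean formulas of
length $O(m^5)$ \cite{PPZ}. If $\tau_k$ is a product of two signs, each
statement is a fixed Boolean combination of conditions on these two signs.
Thus ``$\sig H>0$'' is a formula of length $O(\delta^5)$ in the signs of the
$e_k(H)$. No product of polynomials has to be formed.

\paragraph{Signs at infinity.}
Let $Q=\sum c_{a,b}(\by)z^aw^b$ and $\eta\in\RR^t$. List the coefficients
$c_{a,b}$ as $c^{(1)},c^{(2)},\ldots$ in decreasing lexicographic order of
$(a,b)$. Let $\sign_\infty Q(\eta)$ be the sign of the first non-zero
$c^{(j)}(\eta)$, or $0$ if there is none. This is the sign of $Q(\eta,z,w)$
when $w$ is large enough and $z$ is large enough in terms of $w$. The
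condition $\sign_\infty Q=1$ is expressed by
\[
c^{(1)}>0\ \vee\ \big(c^{(1)}=0\wedge(c^{(2)}>0\vee\cdots)\big),
\]
whose length is linear in the number of coefficients. The other two signs
are expressed similarly.

\paragraph{Fast algorithms.}
Products, gcds, multipoint evaluation, Pad\'e approximation and rational
interpolation in one variable have quasi-linear cost, as have products in
two variables \cite{vzGG}. The characteristic polynomial of a rational
matrix of size $\delta$ costs $\softO(\delta^\omega)$ operations \cite{KG}.
A polynomial of degree at most $E$ in $\by$ is determined by its values on
\[
\mathcal G_E=\{\eta\in\NN^t\mid\eta_1+\cdots+\eta_t\le E\}.
\]
Evaluation and interpolation on $\mathcal G_E$ cost
$\softO\big(t\binom{t+E}t\big)$ operations \cite{HS}. All these algorithms
are deterministic.

\section{Real root finding through critical points}\label{sec:real}

The two criteria below hold at every $\eta\in\RR^t$. This is what makes our
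output exact.

\subsection{Generic systems}\label{ssec:polar}

Let $s\le n$. Write $\ff^{\rm top}$ for the homogeneous parts of degree $D$
in $\bx$ of the $f_i$. They do not involve $\by$. Write $\jac_{>i}$ for the
Jacobian matrix with respect to $x_{i+1},\ldots,x_n$.

\begin{assumptionA}
For $1\le i\le n-s+1$, no non-zero $v\in\CC^n$ satisfies
$v_1=\cdots=v_{i-1}=0$, $\ff^{\rm top}(v)=0$ and
$\rank\jac_{>i}\ff^{\rm top}(v)<s$.
\end{assumptionA}

For $\eta\in\RR^t$ and $1\le i\le n-s+1$, put
\begin{align*}
V_i(\eta)&=\{\bx\in\RR^n\mid \ff(\bx,\eta)=0,\ x_1=\cdots=x_{i-1}=0\},\\
Z_i(\eta)&=\{\bx\in V_i(\eta)\mid\rank\jac_{>i}\ff(\bx,\eta)<s\}.
\end{align*}

\begin{proposition}\label{prop:polar}
Under Assumption~\textsf{A}, a point $\eta\in\RR^t$ lies in $\pi(\VR)$ if and
only if some $Z_i(\eta)$ is non-empty.
\end{proposition}

\begin{proof}
One direction is clear. For the other, take the largest $i$ with
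$V_i(\eta)\ne\emptyset$. If $i=n-s+1$, then $\jac_{>i}$ has $s-1$ columns and
$Z_i(\eta)=V_i(\eta)$. So assume that $i\le n-s$.

We claim that $x_i$ is proper on $V_i(\eta)$. If not, there is an unbounded
sequence in $V_i(\eta)$ on which $x_i$ is bounded. A limit direction of it is
a real unit vector $v$ with $v_1=\cdots=v_i=0$ and $\ff^{\rm top}(v)=0$. By
Assumption~\textsf{A}, $\jac_{>i}\ff^{\rm top}(v)$ has rank $s$. Apply the
implicit function theorem at $(u,\bx)=(0,v)$ to the polynomials
$u^D\ff(\bx/u,\eta)$, restricted to $x_1=\cdots=x_i=0$. It gives a real zero
with $u\neq0$. Then $\bx/u\in V_{i+1}(\eta)$, against the choice of $i$.

Hence $x_i^2$ has a minimum on $V_i(\eta)$. The minimum is non-zero, because
$V_{i+1}(\eta)$ is empty. At a minimizer, $\jac_{>i}\ff$ has rank less than
$s$, since otherwise the implicit function theorem would let us decrease
$|x_i|$.
\end{proof}

\subsection{Arbitrary systems}\label{ssec:penalty}

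Let $g_0\in\QQ[\bx]$ and $\bg=(g_1,\ldots,g_s)\in\QQ[\bx]^s$; they will be
chosen in Section~\ref{sec:hermite}. With $\|\cdot\|^2$ denoting the sum of
squares of the entries, put
\begin{equation}\label{eq:penalty}
F=g_0+z\|\bx\|^2+\tfrac12\|\bg+z\ff\|^2,\qquad
\rho=\|\bx\|^2+z\|\ff\|^2 .
\end{equation}

\begin{proposition}\label{prop:penalty}
Let $\ff$ be arbitrary and $\eta\in\RR^t$. If $w$ is large enough, and $z$ is
large enough in terms of $w$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\eta\in\pi(\VR)$;
\item the function $\bx\mapsto F(\bx,\eta,z)$ has a real critical point at
which $\rho\le w$.
\end{enumerate}
\end{proposition}

\begin{proof}
We omit $\eta$ from the notation. If (i) fails, then $\|\ff\|^2$ has a
positive minimum on the ball $\|\bx\|^2\le w$. So for large $z$ no real point
satisfies $\rho\le w$.

Now let $\ff(x^*)=0$ with $x^*$ real, and put $a=\|x^*\|^2$. Let $c>0$ bound
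$|g_0|+\frac12\|\bg\|^2$ on the ball $\|\bx\|^2\le a+1$. Take $z>2c$, and let
$\xi$ minimize $F$ on this ball. From $F(\xi)\le F(x^*)$ we get
\[
\|\xi\|^2+\frac{\|\bg(\xi)+z\ff(\xi)\|^2}{2z}\le a+\frac{2c}z<a+1 .
\]
Thus $\xi$ is an interior point of the ball, hence a critical point. Also
\[
z\|\ff(\xi)\|^2\le\frac2z\|\bg(\xi)+z\ff(\xi)\|^2+\frac2z\|\bg(\xi)\|^2
\le4(a+1)+2 .
\]
So $\rho(\xi)\le5a+7$, and (ii) holds whenever $w\ge5a+7$.
\end{proof}

\section{Parametric Hermite matrices}\label{sec:hermite}

\subsection{Two deformations}

Put $a_{ij}=(j+1)^i$ for $0\le i\le s$ and $0\le j\le n$. This is a
Vandermonde matrix with increasing positive nodes, so all its minors are
positive. Put
\[
T(X)=X^D-DX,\qquad \Lambda=n!\,\big(s(n+1)^{2s}\big)^n,\qquad
\gamma=(n+1)D\Lambda,
\]
and
\[
g_i=\gamma+\sum_{j=1}^na_{ij}T(x_j)\qquad(0\le i\le s).
\]
The derivative $T'$ has $D-1$ simple roots, and the critical values of $T$
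have modulus $D-1$.

We treat two cases together. In each we define an ideal
$I\subset\QQ[z,\by,\bx]$ by generators, and give each generator a
\emph{nominal degree} which bounds its total degree in $(\bx,\by)$.

\begin{itemize}
\item[\caseL] \emph{Linear objective}, for $s\le n$. Put
$p_i=(1-z)g_i+zf_i$ and $\bp=(p_1,\ldots,p_s)$. The generators are the $p_i$,
of nominal degree $D$, and the $s$-minors of $\jac_{>1}\bp$, of nominal
degree $s(D-1)$. Put $h=1$, $\delta=\dL$ and $E=\cB$.

\item[\caseP] \emph{Penalty function}. Put $p_0=g_0+z\|\bx\|^2$ and
$p_i=g_i+zf_i$ for $i\ge1$, so that $F=p_0+\frac12\sum_{i\ge1}p_i^2$. The
generators are the $\partial F/\partial x_j$, of nominal degree $2D-1$, and
the $(s+1)$-minors of the Jacobian matrix of $(p_0,\ldots,p_s)$ with respect
to $\bx$, of nominal degree $(s+1)(D-1)$. Put $h=w-\rho$, $\delta=\dP$ and
$E=\cE$.
\end{itemize}

A matrix with too few columns contributes no minors. In case \caseP, we have
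$\nabla p_0=\nabla F-\sum_{i\ge1}p_i\nabla p_i$. So the minors lie in the
ideal of the $\partial F/\partial x_j$, and $I$ defines the critical points
of $F$. We list the minors because their terms of highest degree give
additional relations.

The \emph{leading form} $P^{\rm top}$ of a generator $P$ of nominal degree
$d$ is its homogeneous part of degree $d$ in $\bx$. It lies in
$\QQ[z][\bx]$. The difference $P-P^{\rm top}$ has degree less than $d$ in
$\bx$ and at most $d$ in $(\bx,\by)$.

\subsection{A monomial basis}

Define a family $\cJ$ of subsets of $\{1,\ldots,n\}$, and a subset
$J^\circ\subset J$ of each $J\in\cJ$, as follows.
\begin{itemize}
\item[\caseL] $\cJ$ consists of the sets of size $s$ which contain $1$. The
set $J^\circ$ is $J$ minus the longest segment $\{1,\ldots,c\}$ contained in
$J$.
\item[\caseP] $\cJ$ consists of the sets of size at most $s$, and
$J^\circ=J$.
\end{itemize}
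Call a set $S$ \emph{admissible} if it is contained in a member of $\cJ$.
Among these members, exactly one has the smallest sum of elements; call it
$J(S)$. In case \caseP\ it is $S$. In case \caseL\ it is obtained by adding
to $S$ the $s-|S|$ smallest missing integers. These descriptions show that,
for $J\in\cJ$,
\begin{equation}\label{eq:shell}
J(S)=J\iff J^\circ\subset S\subset J .
\end{equation}

Write $x_S=\prod_{j\in S}x_j$. For a monomial $\mu$, let $S(\mu)$ be the set
of $j$ such that $x_j^{D-1}$ divides $\mu$. Put
\[
\cM_J=\big\{x_{J^\circ}^{D-1}\bx^\alpha \bigm|
\alpha_j\le D-1\text{ for }j\in J,\ \ \alpha_j\le D-2\text{ for }j\notin J
\big\},\qquad \cM=\bigcup_{J\in\cJ}\cM_J .
\]
By \eqref{eq:shell}, each $\mu\in\cM_J$ has $J(S(\mu))=J$. So the union is
disjoint, and
\[
|\cM|=\sum_{J\in\cJ}D^{|J|}(D-1)^{n-|J|}=\delta .
\]
Every element of $\cM$ has degree at most $2n(D-1)$.

To each $J\in\cJ$ we attach a matrix $C_J$ with $|J|$ rows and with columns
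indexed by $0\le l\le n$. In case \caseL, it is $(a_{il})_{1\le i\le s}$. In
case \caseP, it is $(c_{jl})_{j\in J}$, where
$c_{jl}=\sum_{i=1}^sa_{ij}a_{il}$. These numbers arise from
\begin{equation}\label{eq:start}
\frac{\partial F}{\partial x_j}\Big|_{z=0}
=T'(x_j)\Big(1+c_{j0}\gamma+\sum_{l=1}^nc_{jl}T(x_l)\Big).
\end{equation}
In both cases, the maximal minors of $C_J$ are integers between $1$ and
$\Lambda$. In case \caseP, their positivity follows from $|J|\le s$ and the
Cauchy--Binet formula.

\begin{lemma}\label{lem:span}
Let $I_0^{\rm top}$ be the ideal generated by the leading forms at $z=0$.
Then $\cM$ spans $\QQ[\bx]/I_0^{\rm top}$.
\end{lemma}

\begin{proof}
At $z=0$, the Jacobian minor with set of columns $S$ has as leading form a
non-zero multiple of $x_S^{D-1}$. Hence a monomial $\mu$ lies in
$I_0^{\rm top}$ when $S(\mu)$ is not admissible.

For the other monomials, we use decreasing induction on the sum of the
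elements of $J=J(S(\mu))$. By \eqref{eq:shell},
$\mu=x_{J^\circ}^{D-1}\bx^\alpha$ with $\alpha_j\le D-2$ for $j\notin J$. If
$\mu\notin\cM_J$, then $\mu=x_l^D\mu'$ for some $l\in J$ and some multiple
$\mu'$ of $x_{J^\circ}^{D-1}$. For every row $(c_0,\ldots,c_n)$ of $C_J$,
\[
\mu'\sum_{j=1}^nc_jx_j^D\in I_0^{\rm top}.
\]
In case \caseL, the sum is the leading form of some $g_i$. In case \caseP,
this follows from \eqref{eq:start}, because $x_J^{D-1}$ divides $\mu'$.

The columns of $C_J$ indexed by $J$ form an invertible matrix. So $\mu$ is
congruent to a linear combination of the monomials $\mu'x_j^D$ with
$j\notin J$. The set $S'=S(\mu'x_j^D)$ contains $J^\circ\cup\{j\}$. If it is
admissible, then $J(S')$ contains $J^\circ$ and differs from
$J=J(J^\circ)$, so it has a larger sum. This completes the induction.
\end{proof}

For $0\le d\le2n(D-1)+1$, form a matrix $\mathsf M_d(z)$ over $\QQ[z]$ whose
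rows are indexed by the monomials of degree $d$ in $\bx$. Its columns are the
coefficient vectors of the elements of $\cM$ of degree $d$, and of the
monomial multiples of degree $d$ of the leading forms. By
Lemma~\ref{lem:span}, each $\mathsf M_d(0)$ is surjective. Let $r\in\QQ[z]$
be the product over $d$ of the gcd of the maximal minors of $\mathsf M_d$.
Then
\begin{equation}\label{eq:r}
r(\zeta)\neq0\iff\text{all the }\mathsf M_d(\zeta)\text{ are surjective}.
\end{equation}
In particular $r(0)\ne0$. Put $\sR=\QQ[z,1/r]$. The matrices $\mathsf M_d$
and the polynomial $r$ are used only in proofs.

\begin{lemma}\label{lem:reduce}
Every $P\in\sR[\by,\bx]$ is congruent modulo $I$ to a sum
$\sum_{b\in\cM}c_b\,b$, where $c_b\in\sR[\by]$ and
$\deg_{\by}c_b+\deg b\le\deg_{\bx,\by}P$. Moreover, if $r(\zeta)\ne0$, the
leading forms at $z=\zeta$ have no non-zero common zero in $\CC^n$.
\end{lemma}

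\begin{proof}
The maximal minors of $\mathsf M_d$ generate the unit ideal of $\sR$, so
$\mathsf M_d$ is surjective over $\sR$. No element of $\cM$ has degree
$2n(D-1)+1$. Hence all monomials of this degree, and of higher degree, lie in
the ideal of $\sR[\bx]$ generated by the leading forms. This gives the last
claim.

It also shows that every monomial in $\bx$, of any degree $d$, is a
homogeneous combination $\sum c_bb+\sum m_GG^{\rm top}$. Here $c_b\in\sR$,
$m_G\in\sR[\bx]$, and $G$ runs over the generators. Modulo $I$, we may
replace $G^{\rm top}$ by $G^{\rm top}-G$. The new terms have degree less than
$d$ in $\bx$ and at most $d$ in $(\bx,\by)$. We conclude by induction on the
degree in $\bx$.
\end{proof}

\subsection{The start system and freeness}

To lift solutions we need a \emph{square system}. In case \caseP, it is
$\nabla F=0$, in the unknowns $\bx$. In case \caseL, it is the following
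system in $\bx$ and $\lambda=(\lambda_1,\ldots,\lambda_s)$, where
$a_j=(a_{1j},\ldots,a_{sj})$:
\begin{equation}\label{eq:lagrange}
\bp=0,\qquad \lambda\cdot\frac{\partial\bp}{\partial x_j}=0\quad(2\le j\le n),
\qquad\lambda\cdot a_1=1 .
\end{equation}
Let $I_0\subset\QQ[\bx]$ be the specialization of $I$ at $z=0$. It does not
depend on $\ff$.

\begin{lemma}\label{lem:start}
The ideal $I_0$ is radical and has $\delta$ complex zeros, and $\cM$ is a
basis of $A_0=\QQ[\bx]/I_0$. Each zero gives a solution of the square system
at $z=0$ with invertible Jacobian matrix.
\end{lemma}

\begin{proof}
Put $u=(\gamma,T(x_1),\ldots,T(x_n))$, indexed from $0$ to $n$. Let
$\epsilon=0$ in case \caseL\ and $\epsilon=1$ in case \caseP. For $J\in\cJ$,
consider the equations
\begin{equation}\label{eq:block}
T'(x_j)=0\quad(j\notin J),\qquad C_Ju=-\epsilon\,(1,\ldots,1)^{\mathsf T}.
\end{equation}
Their solutions are zeros of $I_0$. In case \caseP\ this follows from
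\eqref{eq:start}. In case \caseL, $\bg$ vanishes and $\jac_{>1}\bg$ has at
most $s-1$ non-zero columns.

There are $(D-1)^{n-|J|}$ choices for $(x_j)_{j\notin J}$, and each
determines the $u_l$ with $l\in J$. Cramer's rule gives
\[
|u_l|\ge\frac{\gamma-(n(D-1)+1)\Lambda}{\Lambda}\ge D\qquad(l\in J).
\]
So $u_l$ is not a critical value of $T$. The equation $T(x_l)=u_l$ has $D$
distinct roots, and $T'$ vanishes at none of them. Thus \eqref{eq:block} has
$D^{|J|}(D-1)^{n-|J|}$ solutions, and each satisfies
$J=\{j\mid T'(x_j)\ne0\}$. We have found $\delta$ distinct zeros of $I_0$. By
Lemma~\ref{lem:reduce}, the $\delta$ elements of $\cM$ span $A_0$. This
proves the first sentence.

In case \caseP, the $n$ equations of the square system generate the radical
zero-dimensional ideal $I_0$. So their Jacobian matrix is invertible at every
zero.

In case \caseL, note that $\partial\bg/\partial x_j=T'(x_j)a_j$ and that any
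$s$ of the vectors $a_j$ are independent. Define $\lambda\in\QQ^s$ by
$\lambda\cdot a_1=1$ and $\lambda\cdot a_j=0$ for $j\in J\setminus\{1\}$.
Then \eqref{eq:lagrange} holds, and $\lambda\cdot a_j\neq0$ for $j\notin J$.
Let $(\dot x,\dot\lambda)$ lie in the kernel of the Jacobian matrix. For
$j\notin J$ we get $T''(x_j)(\lambda\cdot a_j)\dot x_j=0$, so $\dot x_j=0$.
For $j\in J$ we get $\dot\lambda\cdot a_j=0$, so $\dot\lambda=0$. Finally
$\sum_{j\in J}T'(x_j)\dot x_ja_j=0$, so $\dot x=0$.
\end{proof}

By Hensel's lemma, these $\delta$ solutions lift uniquely to solutions of the
square system over $\CC[\by][[z]]$. Let $\Xi$ be the set of their
$\bx$-parts. Each $\xi\in\Xi$ is a zero of $I$; in case \caseL, the minors
vanish because $\lambda\neq0$.

\begin{proposition}\label{prop:free}
The algebra $A=\sR[\by,\bx]/I$ is a free $\sR[\by]$-module with basis $\cM$.
For $P\in\sR[\by,\bx]$, its trace satisfies
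\[
\Tr(P)=\sum_{\xi\in\Xi}P(\xi),\qquad\deg_{\by}\Tr(P)\le\deg_{\bx,\by}P .
\]
\end{proposition}

\begin{proof}
The set $\cM$ generates $A$ by Lemma~\ref{lem:reduce}. Since $r(0)\neq0$, the
ring $\sR[\by]$ embeds in $\CC[\by][[z]]$. The matrix
$W=(b(\xi))_{\xi\in\Xi,\,b\in\cM}$ is invertible modulo $z$ by
Lemma~\ref{lem:start}, hence invertible. A linear relation between the
elements of $\cM$ in $A$ lies in the kernel of $W$, so it is trivial.

The matrix $W$ conjugates the multiplication by $P$ to the diagonal matrix of
the $P(\xi)$. This gives the trace formula. By Lemma~\ref{lem:reduce}, the
coefficient of $b$ in $Pb$ has degree at most $\deg_{\bx,\by}P$. This gives
the degree bound.
\end{proof}

Define two symmetric matrices over $\sR[\by,w]$:
\[
H=(\Tr(hbb'))_{b,b'\in\cM},\qquad H'=(\Tr(bb'))_{b,b'\in\cM}.
\]
A basis of a free module remains a basis after specialization. Hence
\emph{at every real $(\eta,z,w)$ with $r(z)\neq0$, these matrices specialize
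to the Hermite matrices $H_h$ and $H_1$ of the specialized ideal}. No value
of $\eta$ is excluded.

\begin{lemma}\label{lem:degy}
The entries of $H$, and all the $e_k(H)$, have degree at most $E$ in $\by$.
\end{lemma}

\begin{proof}
The entry $(b,b')$ has degree at most $\deg_{\bx,\by}h+\deg b+\deg b'$. So
the entries and the principal minors have degree at most
$\delta\deg_{\bx,\by}h+2\sum_{b\in\cM}\deg b$. Twice the average degree in
$\cM_J$ is
\[
n(D-2)+|J|+2(D-1)|J^\circ| .
\]
In case \caseP, this is at most $n(D-2)+\kappa(2D-1)$, and $h$ has degree at
most $2D$. This gives the bound $\cE$.

In case \caseL, exactly $\binom{n-c}{s-c}$ members of $\cJ$ contain
$\{1,\ldots,c\}$, for $1\le c\le s$. Therefore
\[
\sum_{J\in\cJ}|J^\circ|=s\binom{n-1}{s-1}-\sum_{c=1}^s\binom{n-c}{s-c}
=s\binom{n-1}{s-1}-\binom n{s-1}=(n-s)\binom{n-1}{s-2}.
\]
It follows that $2\sum_{b\in\cM}\deg b=\cB$.
\end{proof}

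View the entries of $H$ and the $e_k(H)$ as polynomials in $(\by,w)$ over
$\QQ(z)$. Let $q\in\QQ[z]$ be the monic least common denominator of all their
coefficients. It divides a power of $r$. Put
\begin{equation}\label{eq:Q}
Q_k=q\cdot e_k(H)\in\QQ[\by,z,w]\qquad(0\le k\le\delta).
\end{equation}
In case \caseL, $Q_k$ does not involve $w$. In case \caseP, $H-wH'$ does not
involve $w$. So $Q_k$ has degree at most $k$ in $w$, and its coefficient of
$w^k$ is $Q_k'=q\cdot e_k(H')$.

\section{One-block QE algorithms}\label{sec:algo}

\subsection{Description}

Both algorithms call a subroutine \textsf{HermiteCoefficients}, which
computes the polynomials \eqref{eq:Q}. It is described in
Section~\ref{ssec:subroutine}. Inequalities between sums of signs are written
as majority formulas, as explained in Section~\ref{sec:prelim}.

For $s\le n$ and $1\le i\le n-s+1$, let $\ff^{(i)}$ be obtained from $\ff$ by
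setting $x_1=\cdots=x_{i-1}=0$. We view it as a system in the $n-i+1\ge s$
variables $x_i,\ldots,x_n$, renumbered from $1$. Let $\mathscr F$ be the set
of $\ff\in\CC[\bx,\by]^s_{\le D}$ such that, for every $i$, all the matrices
$\mathsf M_d(1)$ of case \caseL\ for $\ff^{(i)}$ are surjective.

\medskip
\noindent\textbf{Algorithm 1} (input: $s\le n$ and a rational
$\ff\in\mathscr F$).
\begin{enumerate}[nosep]
\item For $1\le i\le n-s+1$, run \textsf{HermiteCoefficients} on $\ff^{(i)}$
in case \caseL. Set $P_{i,k}=Q_k|_{z=1}$.
\item Let $\Phi_i$ express
$\sum_{k\ge1}\sign P_{i,k-1}\cdot\sign P_{i,k}>0$.
\item Return $\Phi_1\vee\cdots\vee\Phi_{n-s+1}$.
\end{enumerate}

\medskip
\noindent\textbf{Algorithm 2} (input: any $\ff\in\QQ[\bx,\by]^s_{\le D}$).
\begin{enumerate}[nosep]
\item Run \textsf{HermiteCoefficients} on $\ff$ in case \caseP. Let $Q'_k$ be
the coefficient of $w^k$ in $Q_k$.
\item Return the formula which expresses
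\begin{equation}\label{eq:output}
\sum_{k=1}^{\dP}\big(\sign_\infty Q_{k-1}\cdot\sign_\infty Q_k
+\sign_\infty Q'_{k-1}\cdot\sign_\infty Q'_k\big)>0 .
\end{equation}
\end{enumerate}

\subsection{Correctness}

\begin{proposition}\label{prop:correct}
The set $\mathscr F$ is Zariski open and non-empty. Each algorithm, on the
inputs it accepts, returns a formula defining $\pi(\VR)$.
\end{proposition}

\begin{proof}
For fixed $i$, the entries of the $\mathsf M_d(1)$ are polynomials in the
coefficients of $\ff$, so their surjectivity is an open condition. By
Lemma~\ref{lem:span}, it holds when $\ff^{(i)}$ is the start system $\bg$ in
$n-i+1$ variables. So $\mathscr F$ is a finite intersection of non-empty
Zariski open sets.

Let $\ff\in\mathscr F$ be rational. For each $i$, \eqref{eq:r} gives
$r(1)\ne0$, and hence $q(1)\neq0$. The last claim of Lemma~\ref{lem:reduce}
gives Assumption~\textsf{A}. By Lemma~\ref{lem:sig} and \eqref{eq:hermite},
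the sum in $\Phi_i$, evaluated at $\eta$, is the cardinality of $Z_i(\eta)$.
So Algorithm~1 is correct by Proposition~\ref{prop:polar}.

For Algorithm~2, fix $\eta\in\RR^t$. Choose $w$ and then $z$ so large that
Proposition~\ref{prop:penalty} applies, that $r(z)\ne0$, and that all the
$Q_k$ and $Q_k'$ take their signs at infinity. By Lemma~\ref{lem:sig} and
\eqref{eq:hermite}, the sum in \eqref{eq:output} equals
\[
\sig H(\eta,z,w)+\sig H'(\eta,z)=\sum_{\xi}\big(\sign(w-\rho(\xi))+1\big),
\]
where $\xi$ runs over the real critical points of $F(\cdot,\eta,z)$. This is
positive if and only if $\rho(\xi)\le w$ for some $\xi$. By
Proposition~\ref{prop:penalty}, that means $\eta\in\pi(\VR)$.
\end{proof}

\section{Complexity analysis}\label{sec:cost}

\subsection{Degree in the deformation variable}

We use the following form of B\'ezout's inequality
\cite[Section~12.2]{Fulton}. On an irreducible projective variety of
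dimension $d$, take $d$ divisors from base-point-free linear systems. Then
the number of isolated points of their intersection is at most their
intersection number. The next proof follows the idea of
\cite[Lemma~7]{JPS}.

\begin{lemma}\label{lem:degz}
Put $N=(2n+1)^2\delta$. Then $q$, the entries of $qH$ and all the $Q_k$ have
degree at most $N$ in $z$.
\end{lemma}

\begin{proof}
Let $K$ be an algebraic closure of $\CC(\by,w)$. The lifted solutions of the
square system are non-singular, hence algebraic over $K(z)$. For
$v\in\PP^1(K)$, extend to $\overline{K(z)}$ the absolute value given on
$K(z)$ by $\log|\cdot|_v=-\operatorname{ord}_v$. Put
\[
m_v=\sum_{\xi\in\Xi}\log\max(1,|\xi_1|_v,\ldots,|\xi_n|_v).
\]
We first prove that
\begin{equation}\label{eq:height}
\sum_vm_v\le\frac{n\delta}{D-1}.
\end{equation}

The lifted solutions, together with the coordinate $z$, are branches of a
curve over $K$. Let $C$ be the smallest such curve, and let $\ell(\bx)$ be a
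generic linear form. Consider a point above $v$, with ramification index $e$,
on the complete smooth model of $C$. It corresponds to $e$ branches, and each
contributes to $m_v$ at most $1/e$ times the pole order of $\ell$ at that
point. So $\sum_vm_v$ is at most the degree of $\ell$ on $C$. This degree is
the number of points of $C$ where $\ell=c$, for generic $c\in K$.

The Jacobian determinant of the square system vanishes at only finitely many
points of $C$. So, for generic $c$, the points just counted are isolated
solutions of the square system together with $\ell=c$, where $z$ is now an
unknown. We bound their number in each case. Below, $\alpha,\beta,\tau$ are
the hyperplane classes of three projective factors.

In case \caseL, we work in $\PP^n\times\PP^{s-1}\times\PP^1$, with
coordinates $\bx,\lambda,z$. The equation $\lambda\cdot a_1=1$ selects an
affine chart. The bound is
\[
\alpha\,(D\alpha+\tau)^s\big((D-1)\alpha+\beta+\tau\big)^{n-1}
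=\delta\Big(\frac sD+\frac{n-s}{D-1}\Big).
\]

In case \caseP, let $X\subset\PP^n\times\PP^s\times\PP^1$ be the closure of
the set of points $(\bx,(1:p_1:\cdots:p_s),z)$. It is irreducible of
dimension $n+1$. With $\lambda$ denoting the coordinates of $\PP^s$, the
equation $\partial F/\partial x_j=0$ reads
$\sum_{i=0}^s\lambda_i\,\partial p_i/\partial x_j=0$. It has class
$(D-1)\alpha+\beta+\tau$. On $X$ we have
\[
\alpha^{n+1-k}\beta^k\le kD^{k-1},\qquad\alpha^{n-k}\beta^k\tau\le D^k
\qquad(0\le k\le n),
\]
and both numbers vanish for $k>s$. Indeed, $n+1$ generic hyperplane sections
miss the boundary of $X$. So the first number counts the solutions of $k$
equations of bidegree at most $(D,1)$ in $K^{k-1}\times K$, and it is $0$ for
$k=0$. The second counts the solutions of $k$ equations of degree at most $D$
in $K^k$. Since $\tau^2=0$, we obtain
\[
\alpha\big((D-1)\alpha+\beta+\tau\big)^n\le
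\sum_{k=0}^\kappa\binom nkD^k(D-1)^{n-k}\Big(\frac kD+\frac{n-k}{D-1}\Big).
\]
This proves \eqref{eq:height} in both cases.

By Proposition~\ref{prop:free},
$H=W^{\mathsf T}\operatorname{diag}(h(\xi))\,W$. By the Cauchy--Binet formula,
each minor of $H$ is a sum of terms
$\pm\prod_{\xi\in\Xi'}h(\xi)b_\xi(\xi)b'_\xi(\xi)$, with $\Xi'\subset\Xi$ and
$b_\xi,b'_\xi\in\cM$. The polynomial $hb_\xi b'_\xi$ has degree at most $1$
in $z$. Its degree in $\bx$ is at most $2D+4n(D-1)\le4(n+1)(D-1)$. So every
minor has a pole of order at most $4(n+1)(D-1)m_v$ at a finite $v$. At
infinity, the order is at most $4(n+1)(D-1)m_\infty+\delta$. By
\eqref{eq:height}, these bounds add up to at most $4n(n+1)\delta+\delta=N$.
The sum over the finite $v$ bounds $\deg q$, and the full sum bounds the
degrees of the entries of $qH$ and of the $Q_k$.
\end{proof}

\subsection{The subroutine \textsf{HermiteCoefficients}}
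\label{ssec:subroutine}

Put $\mathcal W=\{0\}$ in case \caseL\ and $\mathcal W=\{0,\ldots,\delta\}$
in case \caseP. The subroutine has five steps.
\begin{enumerate}
\item From \eqref{eq:block}, compute a presentation $A_0\simeq\QQ[U]/(\chi)$
and the images of the $x_j$. In case \caseL, also compute the element
$\lambda\in A_0^s$ given by the proof of Lemma~\ref{lem:start}. Invert the
Jacobian matrix of the square system at this point. Compute the matrix
$\Gamma=(\Tr_{A_0/\QQ}U^{i+j})_{0\le i,j<\delta}$.
\item For each $\eta\in\mathcal G_E$, lift this point by Newton iteration to
a solution of the square system at $\by=\eta$ over $A_0[z]/(z^{2N+1})$.
Evaluate every $b\in\cM$ at the lifted point. Let $\mathsf V$ be the matrix
whose columns are the coordinates of these values in the basis $(U^i)$.
\item For each $(\eta,w)\in\mathcal G_E\times\mathcal W$, form the similar
matrix $\mathsf V_h$ for the products $hb$. Compute
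$\mathsf V^{\mathsf T}\Gamma\,\mathsf V_h$, which is $H(\eta,z,w)$ modulo
$z^{2N+1}$.
\item For each such $(\eta,w)$, recover the entries of $H(\eta,z,w)$ in
$\QQ(z)$ by Pad\'e approximation. Evaluate them at $2N+1$ integers in
$[0,3N]$ which are not poles, and compute the characteristic polynomials.
Recover the $e_k(H(\eta,z,w))$ by rational interpolation.
\item Compute $q$ as the lcm of all the denominators found in Step~4.
Interpolate the $Q_k$ in $(\by,w)$.
\end{enumerate}

\begin{proposition}\label{prop:cost}
This subroutine is deterministic. It computes $Q_0,\ldots,Q_\delta$ in
\[
\softO\left(t\binom{t+E}t
\big(sn^4\delta^3+n^5\delta^2+|\mathcal W|\,n^2\delta^{\omega+1}\big)\right)
\]
operations in $\QQ$.
\end{proposition}

\begin{proof}
Step~3 is correct by Proposition~\ref{prop:free} and the uniqueness of Hensel
lifting. Step~4 is correct by Lemma~\ref{lem:degz}, since all poles are among
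the at most $N$ roots of $q$. By Lemma~\ref{lem:degy}, the entries of $H$ and
the $e_k(H)$ are determined by their values on
$\mathcal G_E\times\mathcal W$. Their coefficients are $\QQ$-linear
combinations of these values, and conversely. So Step~5 finds $q$ and the
$Q_k$.

We now count operations. Note that $E\ge\delta\ge\max(D,(D-1)^n)$.

\emph{Step 1.} The algebra $A_0$ is the product of the algebras defined by
the systems \eqref{eq:block}. These systems are triangular once they are
solved for $(T(x_l))_{l\in J}$. So the multiplication matrices of the $x_j$
can be written down directly. One of the forms $\sum_jc^{j-1}x_j$, with
$1\le c\le n\delta^2$, separates the $\delta$ zeros. We find it by testing
whether its characteristic polynomial is square-free, and we take it as $U$.
This search and the change of basis cost
$\softO(n^2\delta^4+n\delta^{\omega+2})$ operations. The square system has at
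most $2n$ unknowns. By \cite{Berkowitz}, inverting its Jacobian matrix takes
$O(n^4)$ ring operations and one inversion in $A_0$. Since
$\binom{t+E}t>\delta$, this step is within the stated bound.

\emph{Step 2.} There are at most $(D-1)^n\le\delta$ monomials in $\bx$ of
degree at most $D-2$. So there are $O(n\delta)$ of degree at most $D-1$, and
$O(n^2\delta)$ of degree at most $D$. We first evaluate on $\mathcal G_E$ the
$O(sn^2\delta)$ coefficients of $\ff$ with respect to $\bx$, at a cost of
$\softO\big(t\binom{t+E}t\big)$ each. The $p_i$ and their derivatives of order
at most two have $O(sn^2\delta)$ terms in total. So a Newton step, including
the update of the inverse Jacobian matrix, takes $O(sn^2\delta+n^3)$ ring
operations. There are $O(\log N)$ such steps. Evaluating the elements of
$\cM$, and $\rho$ in case \caseP, takes $\softO(sn^2\delta)$ ring operations.
A ring operation costs $\softO(\delta N)=\softO(n^2\delta^2)$. The total is
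$\softO(sn^4\delta^3+n^5\delta^2)$ for each $\eta$.

\emph{Steps 3--5.} The matrix products, the characteristic polynomials and
the operations on $O(\delta^2)$ rational functions cost
$\softO(\delta^\omega N)$ for each $(\eta,w)$. Finally, we interpolate
$O(|\mathcal W|\,\delta N)$ polynomials on $\mathcal G_E$.
\end{proof}

\subsection{Proofs of the main bounds}

For $s\le n$, the definitions give
\begin{equation}\label{eq:ratios}
\frac{\cB}{\dL}=n(D-2)+s+2(D-1)\frac{(n-s)(s-1)}{n-s+1},\qquad
\frac{\cD}{\dL}=\frac{2n(n+s)(D-1)}s .
\end{equation}
Hence $(D-1)\dL\le\cB\le(n+2s)(D-1)\dL\le\frac{3s}{4n}\cD$.

If $s\le n/3$, each term of $\dP$ is at most half of the next one, so
$\dP\le2\binom nsD^s(D-1)^{n-s}$. Also
$\cE/\dP\le(n+3s+4)(D-1)\le3(n+s)(D-1)$. This gives the inequality
$\cE\le3\cD$ stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Algorithm~1 is correct by Proposition~\ref{prop:correct}. Both $\dL$ and
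$\cB$ are non-decreasing in $n$. So all the $P_{i,k}$ have degree at most
$\cB$ by Lemma~\ref{lem:degy}, and the Boolean part has length $O(n\dL^5)$.
By Proposition~\ref{prop:cost}, the at most $n$ calls to the subroutine cost
\[
\softO\left(t\binom{t+\cB}t
\big(sn^5\dL^3+n^6\dL^2+n^3\dL^{\omega+1}\big)\right).
\]
By \eqref{eq:ratios}, $n^2\dL\le s\cD$. Also $s\le\log_2\cD$. So the last
factor is $\softO(\cD^{\omega+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Algorithm~2 is correct by Proposition~\ref{prop:correct}. Its polynomials are
the coefficients of the $Q_k$ with respect to $(z,w)$. They have degree at
most $\cE$ by Lemma~\ref{lem:degy}. Each $Q_k$ has $O(N\dP)$ such
coefficients, so the Boolean part has length $O(N\dP^6)$. Since
$n\le\dP\le\cE$, this is $\cE^{O(1)}$. The cost follows from
Proposition~\ref{prop:cost}, with $|\mathcal W|=\dP+1$ and $n\le\dP$.
\end{proof}

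\subsection{Disjunctive normal form}

We use two published algorithms.
\begin{itemize}
\item \cite[Theorem~26]{JPS}. Take $m$ arbitrary polynomials in $\nu$
variables, of degree at most an even integer $d$, given by a straight-line
program of length $L$. A closed sign condition assigns one of $\le,=,\ge$ to
each polynomial. A probabilistic algorithm computes a finite set which meets
every connected component of every closed sign condition. Up to
polylogarithmic factors, it uses
\[
O\Big(\sum_{k=1}^{\min(m,\nu)}2^k\binom mk\binom{\nu-1}{k-1}^2d^{2\nu}(L+d)\Big)
\]
operations. It returns one univariate parametrization for each critical point
system that it solves. There are $2^{O(\nu)}m^\nu$ of these, each of degree
at most $(2d)^\nu$.
\item \cite{Perrucci}. For univariate polynomials of degree at most $d$, the
sign vectors of $m$ polynomials at the real roots of another, non-zero, one
can be listed in $\softO(md^2)$ operations.
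\end{itemize}

\begin{lemma}\label{lem:signs}
Let $P_1,\ldots,P_m\in\QQ[\by]$ have degree at most $E\ge2$ and be given by a
straight-line program of length $L$. A probabilistic algorithm lists their
sign vectors on $\RR^t$ in $2^{O(t)}m^{t+O(1)}E^{2t+O(1)}L$ operations.
\end{lemma}

\begin{proof}
Let $u$ be a new variable. A vector $\sigma\in\{-1,0,1\}^m$ is the sign vector
at $\eta$ if and only if, for some real $u$,
\[
u\ge0,\qquad P_k(\eta)=0\ \text{ when }\sigma_k=0,\qquad
\sigma_k\,uP_k(\eta)\ge1\ \text{ when }\sigma_k\neq0 .
\]
The set of such $(\eta,u)$ is a union of realizations of closed sign
conditions on the $3m+1$ polynomials $u$, $P_k$ and $uP_k\pm1$. Apply the
first algorithm to this family, with $\nu=t+1$ and $d\le E+2$. Every sign
vector of $(P_1,\ldots,P_m)$ then occurs at a real point of the output.
Evaluate the straight-line program on each parametrization, and apply the
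second algorithm. Adding the costs gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dnf}]
First run Algorithm~1 or~2, which also gives $q$. We claim that the
coefficients of the $Q_k$ with respect to $(z,w)$ have a division-free
straight-line program of length
\[
L=s\binom{t+D}t(n\delta)^{O(1)} .
\]
To build it, evaluate the coefficients of $\ff$ from their dense
representation. Then perform Steps~2 and~3 with indeterminate $\by$. These
steps need no test and no division, because the initial inverse Jacobian
matrix does not depend on $\by$. Compute the $e_k(H)$ modulo $z^{N+1}$ by
\cite{Berkowitz}, multiply by $q$, and interpolate in $w$. By
Lemma~\ref{lem:degz}, the truncated result is $Q_k$. This proves the claim.

In both cases $(D-1)\delta\le E$, so
$\binom{t+D}t\delta^t\le(D+1)^t\delta^t\le(3E)^t$. Thus, for $m\le2\delta$
polynomials obtained from this program, Lemma~\ref{lem:signs} costs
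$s\,2^{O(t)}E^{3t}(nE)^{O(1)}$ operations.

For (a), apply it for each $i$ to the $P_{i,k}$ with $k\ge1$; note that
$P_{i,0}$ is a constant. Keep the sign vectors which satisfy $\Phi_i$, and
return the disjunction of all of them.

For (b), take in each non-zero $Q_k$ and $Q'_k$, with $k\ge1$, the first
coefficient $c^{(j)}$ which is not the zero polynomial. This gives at most
$2\dP$ polynomials. Where none of them vanishes, their signs are the signs at
infinity. Keep their sign vectors which have no zero entry and satisfy
\eqref{eq:output}. The disjunction defines an open set, equal to $\pi(\VR)$
minus a proper algebraic set. This set is dense in the interior of
$\pi(\VR)$.
\end{proof}

\section{A lower bound on the degree}\label{sec:lower}

Fix $1\le k\le n$. Consider $k$ polynomials $\varphi_1,\ldots,\varphi_k$ of
degree at most $D$ in the $n+1$ variables $(y_1,\bx)$, with vector of
coefficients $c$. Call $(\eta,\xi)$ \emph{critical} if it is a common zero at
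which the Jacobian matrix with respect to $\bx$ has rank less than $k$. The
next lemma is classical in substance; see \cite{NR} for the count. We include
a proof.

\begin{lemma}\label{lem:irreducible}
There are a monic irreducible polynomial $\Pi(c,Y)\in\QQ(c)[Y]$ of degree
$\Delta_k$, and a non-empty Zariski open set $\mathscr U$ defined over $\QQ$,
with the following property. For $c\in\mathscr U$, the polynomial $\Pi(c,Y)$
is defined, there are finitely many critical points $(\eta,\xi)$, and each
satisfies $\Pi(c,\eta)=0$.
\end{lemma}

\begin{proof}
Let $c$ be a vector of indeterminates and $K=\QQ(c)$. We are in case \caseL\
with $n+1$ variables and $k$ equations, so $\delta=\Delta_k$. The matrices
$\mathsf M_d$ built from $\varphi$ are surjective over $K$, because they are
so when $\varphi=\bg$. The proof of Lemma~\ref{lem:reduce} then shows that
there are at most $\Delta_k$ critical points over $\overline K$. The
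non-singular solutions of Lemma~\ref{lem:start} persist when the coefficients
of $\bg$ are deformed. So there are exactly $\Delta_k$ critical points.

For fixed $(\eta,\xi,\lambda)\in\CC^{n+1}\times\PP^{k-1}$, the equations
$\varphi(\eta,\xi)=0$ and
$\lambda\cdot\partial\varphi/\partial x_j(\eta,\xi)=0$ are $k+n$ independent
linear conditions on $c$. So the variety of triples $(c,\eta,\xi)$ with
$(\eta,\xi)$ critical is the image of a vector bundle over an irreducible
base. It is therefore irreducible. Hence the critical points over
$\overline K$ are conjugate, and $[K(\eta,\xi):K]=\Delta_k$.

It remains to show that $K(\eta,\xi)=K(\eta)$. Take a multiplier $\lambda$ for
$(\eta,\xi)$, and an index $i$ with $\lambda_i\neq0$. For a monomial $\mu$,
let $\partial_\mu$ be the derivation with respect to the coefficient of $\mu$
in $\varphi_i$. It extends uniquely to $\overline K$ and preserves $K(\eta)$.
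Apply it to $\varphi(\eta,\xi)=0$ and take the scalar product with $\lambda$:
\[
\lambda_i\,\mu(\eta,\xi)+
\Big(\lambda\cdot\frac{\partial\varphi}{\partial y_1}(\eta,\xi)\Big)
\partial_\mu\eta=0 .
\]
The choice $\mu=1$ shows that $\partial_1\eta\neq0$. The choice $\mu=x_j$
then gives $\xi_j=\partial_{x_j}\eta/\partial_1\eta\in K(\eta)$.

So the minimal polynomial $\Pi$ of $\eta$ has degree $\Delta_k$. After
clearing denominators, it vanishes on the whole irreducible variety of
triples. We take for $\mathscr U$ an open set on which $\Pi$ is defined and
the fibers of that variety are finite.
\end{proof}

We also use Hilbert's irreducibility theorem, in the following form
\cite[Chap.~9]{Lang}. Let a polynomial in $\QQ(c)[Y]$ be irreducible. Then
the rational points $c$, outside any given hypersurface, at which it stays
irreducible are dense for the Euclidean topology.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
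Write $\by'=(y_2,\ldots,y_t)$; this is empty if $t=1$. For a system $\ff$ of
$k$ polynomials, let $c(\ff,\by')$ be its vector of coefficients with respect
to $(y_1,\bx)$. For real $\by'$, let $X(\ff,\by')\subset\RR^{n+1}$ be its real
zero set in these variables. Put
\[
\ff^*=\big(y_1^D+x_1^D+\cdots+x_n^D-1,\ x_1,\ldots,x_{k-1}\big).
\]
Since $D$ is even, there are Euclidean neighborhoods $\mathcal O$ of $\ff^*$
and $\mathcal O'$ of $0\in\RR^{t-1}$ on which $X(\ff,\by')$ is a non-empty
compact manifold of dimension $n+1-k\ge1$.

Consider the rational $\ff\in\mathcal O$ such that $c(\ff,0)\in\mathscr U$ and
$\Pi(c(\ff,0),Y)$ is irreducible over $\QQ$. By Hilbert's theorem, they are
dense in $\mathcal O$, hence Zariski dense. Fix such an $\ff$. The polynomial
$\Pi(c(\ff,\by'),Y)$ is monic, with coefficients in the local ring of
$\QQ[\by']$ at $0$. This ring is integrally closed, so a factorization over
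$\QQ(\by')$ would specialize at $0$. Thus the polynomial is irreducible over
$\QQ(\by')$.

Let $\Phi$ define $\pi(\VR)$ up to a set of measure zero. The exceptional set
is semi-algebraic over $\QQ$, so it lies in the zero set of a non-zero
$P_0\in\QQ[\by]$. By Hilbert's theorem again, there is a rational
$\eta'\in\mathcal O'$ such that $P_0(y_1,\eta')$ is not the zero polynomial,
$c(\ff,\eta')\in\mathscr U$, and $\Pi(c(\ff,\eta'),Y)$ is irreducible.

Let $\eta_1$ be the minimum of $y_1$ on $X(\ff,\eta')$. It is attained at a
critical point, so it has degree $\Delta_k$ over $\QQ$. There are finitely
many critical points, so $y_1$ is not constant on any connected component of
$X(\ff,\eta')$. The image of $y_1$ therefore contains an interval
$[\eta_1,\eta_1+\varepsilon]$ with $\varepsilon>0$. Hence $\Phi(y_1,\eta')$ is
false just to the left of $\eta_1$ and true just to the right. So some
polynomial $P$ of $\Phi$ is such that $P(y_1,\eta')$ changes sign at
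$\eta_1$. This is a non-zero rational polynomial vanishing at $\eta_1$, and
so $\deg P\ge\Delta_k$.

We finish with the two inequalities. For $s\le n$, we have
$\Delta_s/\dL=n(D-1)/(n-s+1)$ and $n(D-2)+s\le n(D-1)$. So \eqref{eq:ratios}
gives
\[
\frac{\cB}{\Delta_s}\le(n-s+1)+\frac{2(n-s)(s-1)}n\le n+s-1 .
\]
Next, for every $s$,
\[
\dP=\sum_{k=1}^\kappa\frac{\Delta_k}D+\frac{n-\kappa+1}{\kappa(D-1)}\Delta_\kappa
\le\frac{n+1}{D-1}\max_{1\le k\le\kappa}\Delta_k .
\]
Since $\cE/\dP\le(3n+4)(D-1)$, the bound on $\cE$ follows.
\end{proof}

The parity assumption cannot be dropped from the first statement of
Theorem~\ref{thm:lower}. Let $D$ be odd and $\ff\in\mathscr F$. For every
$\eta$, the system $\ff^{(n-s+1)}(\cdot,\eta)$ has $D^s$ complex solutions,
counted with multiplicity. This number is odd, so $\pi(\VR)=\RR^t$. For even
$D$, we do not know whether the remaining polynomial factors in $n$ between
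the upper and lower degree bounds are necessary.

\end{document}
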